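\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Convergence Rates for Entropic Maps\\ in Cost-Regularized Unbalanced Optimal Transport}
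\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cost-regularized unbalanced optimal transport (CR-UOT) matches measures on two Euclidean spaces by optimizing jointly over a transport plan and a linear transformation. Pardini and Papagiannouli proved that its entropic maps converge to a Monge map in an iterated limit, provided that the optimal transformation is surjective and the associated Brenier map is smooth. We remove both hypotheses and let the two regularization parameters vanish together. We then prove rates. For almost every choice of linear coordinates on the two spaces, there are finitely many Monge maps. For Kullback--Leibler or hard marginal constraints, the entropic maps approach them at rate $(\eps\log(1/\eps))^{1/2}$ in a weighted $L^1$ norm, for an arbitrary target measure. For bounded source densities, the exponent in the unweighted norm is $1/2$ if the optimal transformation is surjective and $1/4$ otherwise. Both exponents are optimal, and for exceptional coordinates the convergence can be arbitrarily slow.
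\end{abstract}

\section{Introduction}

Optimal transport (OT) between datasets with different features, such as two single-cell modalities \cite{scot}, has no canonical ground cost. One remedy is to learn the cost together with the plan, within the family $c_M(x,y)=-\ip{Mx}{y}$ \cite{alvarez,sebbouh}. When $M$ ranges over a Frobenius ball, this is equivalent to the inner-product Gromov--Wasserstein (GW) problem \cite{alvarez,vayer}. Pardini and Papagiannouli \cite{PP} combined this model with the relaxed marginal constraints of unbalanced OT \cite{LMS}. The output of their method is an \emph{entropic map}, which depends on two regularization parameters: one for learning $M$ and one for building the map.

Their main approximation result \cite[Theorem 4.4]{PP}, which extends the balanced result of \cite{sebbouh}, states that entropic maps converge to a Monge map along a subsequence. It has three limitations. First, the optimal matrix $M^*$ must be \emph{surjective}; the rank-deficient case is raised as a question in \cite[Appendix D.2]{PP}. Second, the unknown optimal marginals must satisfy the \emph{regularity} assumptions (A1)--(A3) of \cite{PNW}. These require a target density bounded from below and a smooth, uniformly convex Brenier potential. Third, the two parameters go to zero one after the other, and there is \emph{no rate}.

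For a fixed cost, rates are known when the Brenier map is smooth or Lipschitz \cite{PNW,CPT,MS}, in the semi-discrete case \cite{SGK}, and for discrete unbalanced problems \cite{NPT}. For the squared-distance GW problem, Zhang et al.\ \cite{ZGMS} bound the entropic error of the value and prove weak convergence of plans. Dumont, Lacombe and Vialard \cite{DLV} construct one Monge map for inner-product GW without a rank condition. Huang, Sun and Yang \cite{HSY} show that every optimal plan of squared-distance GW is a map when the source has a density and the larger dimension. These GW results do not quantify the convergence of maps. Two difficulties arise when one tries to do so. The problem in $M$ is nonconvex, so its minimum may be flat. Moreover, if $M^*$ is not surjective, the cost $c_{M^*}$ ignores some coordinates of $y$, and Kantorovich duality says nothing about them. We address both difficulties. All proofs are in the Appendix.

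\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Stability:} We prove that almost optimal plans concentrate near the graph of a Monge map, with an explicit modulus, whatever the rank of $M^*$ (Theorem~\ref{thm:stab}). We also prove that for almost every linear change of coordinates there are finitely many minimizers, and the objective grows quadratically in $M$ away from them (Theorem~\ref{thm:gen}).
\item \textbf{Entropic maps:} We prove joint convergence in the two parameters, with no surjectivity or regularity assumption, and we obtain rates (Theorem~\ref{thm:main}). Balanced inner-product GW is a special case.
\item \textbf{Sharpness:} We show that our $L^1$ rates are optimal up to logarithms, both for full and for deficient rank, and that no rate holds for all data (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Background}

\paragraph{Notations.}
The sets $\X\subset\R^p$ and $\Y\subset\R^q$ are compact, and $\alpha\in\M^+(\X)$, $\beta\in\M^+(\Y)$ are nonzero finite measures. We write $m(\mu)$ for the mass of $\mu$ and $\tv{\mu}$ for the mass of $|\mu|$. A plan $\pi\in\M^+(\X\times\Y)$ has marginals $\pi_1,\pi_2$, and $\Pi(\mu,\nu)$ is the set of plans with marginals $\mu,\nu$. Vectors carry the Euclidean norm $|\cdot|$, and matrices the Frobenius norm $\norm{\cdot}$ and its inner product. The positive constants $K$ and $c$ may change from line to line. They depend on the data and on the optimal couple under consideration, but not on the regularization parameters or on the competitors $(M,\pi)$.

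\paragraph{Marginal penalties.}
An entropy function is a convex, lower semicontinuous $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$. Ours are all superlinear, that is, $\varphi(s)/s\to\infty$. Then $\mathrm{D}_\varphi(\mu\,|\,\nu)\triangleq\int\varphi(\mathrm{d}\mu/\mathrm{d}\nu)\dd\nu$ if $\mu\ll\nu$, and it is $+\infty$ otherwise. The function $\varphi_{\mathrm{KL}}(s)=s\log s-s+1$ gives $\KL$. The convex indicator $\iota_{\{1\}}$ gives the hard constraint $\mu=\nu$.

\paragraph{Inner-product CR-UOT.}
Fix $r>0$ and entropy functions $\varphi_1,\varphi_2$. Let $\F_r\triangleq\{M\in\R^{q\times p}:\norm{M}\le r\}$ and
\[
C(\pi)\triangleq\int yx^\top\dd\pi,\qquad
D(\pi)\triangleq\mathrm{D}_{\varphi_1}(\pi_1\,|\,\alpha)+\mathrm{D}_{\varphi_2}(\pi_2\,|\,\beta),\qquad
J(M,\pi)\triangleq-\ip{M}{C(\pi)}+D(\pi).
\]

\begin{problem}[$\mathsf{C}\mathcal{R}_r\mathsf{UOT}_\eps$, \cite{PP}]
For $\eps\ge0$, minimize $J(M,\pi)+\eps\KL(\pi\,|\,\alpha\otimes\beta)$ over $\F_r\times\M^+(\X\times\Y)$.
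\end{problem}

\paragraph{Standing assumptions.}
We keep the basic hypotheses of \cite{PP}. We assume that $p\ge q$, that $\alpha$ is absolutely continuous, and that one of the following holds.
\begin{itemize}[leftmargin=*]
\item \emph{Balanced case:} $\varphi_1=\varphi_2=\iota_{\{1\}}$ and $m(\alpha)=m(\beta)$.
\item \emph{Unbalanced case:} $\varphi_1,\varphi_2$ are superlinear and strictly convex, and the intervals $m(\alpha)\dom\varphi_1$ and $m(\beta)\dom\varphi_2$ share a point that is interior to one of them.
\end{itemize}
We also assume that $\beta$ is not concentrated at one point, since otherwise all the maps below are constant and equal. For rates we use one more condition:
\begin{equation}\tag{SC}\label{SC}
\varphi_1\text{ is strongly convex on }[0,R]\cap\dom\varphi_1\text{ for every }R>0.
\end{equation}
It holds for $\lambda\varphi_{\mathrm{KL}}$ with $\lambda>0$, for $(s-1)^2$, and trivially for $\iota_{\{1\}}$.

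Minimizers exist for all $\eps\ge0$ \cite[Theorem 3.5]{PP}. For $\eps>0$ we denote any minimizer by $(M^\eps,\pi^\eps)$, and the marginals of $\pi^\eps$ by $\alpha^\eps,\beta^\eps$. For $\eps=0$ we call a minimizer $(M^*,\pi^*)$ an \emph{optimal couple} and $M^*$ an \emph{optimal matrix}, and we write $\alpha^*,\beta^*$ for the marginals. The \emph{excess} of a couple is
\[
E(M,\pi)\triangleq J(M,\pi)-\min J .
\]

\section{Stability of Cost-Regularized UOT}

\subsection{Almost optimal plans}

Our first result compares an arbitrary couple with an optimal one.

\begin{theorem}[Stability]\label{thm:stab}
Let $(M^*,\pi^*)$ be an optimal couple. Then $\pi^*$ is determined by $M^*$, and $\pi^*=(\mathrm{id},T_*)_\#\alpha^*$, where $T_*=\tilde T\circ M^*$ for a Borel map $\tilde T:\R^q\to\Y$. Moreover, there is a Borel weight $w:\X\to(0,1]$ with the following properties. For a couple $(M,\pi)$ with $E(M,\pi)\le1$, put
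\[
\Delta_0\triangleq\sqrt{E(M,\pi)}+\norm{M-M^*},\qquad \Delta_1\triangleq\Delta_0+\tv{\pi_1-\alpha^*}.
\]
\begin{enumerate}
\item $\Delta_1\to0$ as $\Delta_0\to0$. Under \eqref{SC}, $\Delta_1\le K\Delta_0$.
\item $\int w(x)\,|y-T_*(x)|\dd\pi\le K\Delta_1$.
\item If $\alpha$ has a bounded density, then $\int|y-T_*(x)|\dd\pi$ is at most $K\Delta_1$ when $M^*$ is surjective, and at most $K\sqrt{\Delta_1}$ otherwise.
\end{enumerate}
\end{theorem}

We call $T_*$ the \emph{Monge map} of $M^*$. In the surjective case, the proof bounds the error by the duality gap, as in \cite{LN}. It replaces the Lipschitz assumption made there by an averaged bound on the oscillation of the gradient of a convex function, in the spirit of \cite{CDM}. In the rank-deficient case, we use the observation of \cite{DLV} that a plan can be rearranged inside the fibres of $M^*$ at no cost. We show that if $y$ were not almost constant on these fibres, a rearrangement would increase $\norm{C(\pi)}$ by more than optimality permits.

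\begin{remark}
That every optimal plan is induced by a map is stated in \cite[Theorem 4.2]{PP}. The argument there takes an optimal plan between $M^*_\#\alpha^*$ and $\beta^*$ to be a graph. Brenier's theorem gives this only for surjective $M^*$, since otherwise $M^*_\#\alpha^*$ lives on a proper subspace. We therefore prove this part independently.
\end{remark}

\subsection{Generic quadratic growth}

It remains to control $\norm{M-M^*}$ by the excess.

\begin{defn}[Nondegenerate data]
The pair $(\alpha,\beta)$ is \emph{nondegenerate} if there are at most $2^q$ optimal matrices and
\[
\min_{M^*\text{ optimal}}\norm{M-M^*}^2\le K\,E(M,\pi)\qquad\text{for all }(M,\pi)\in\F_r\times\M^+(\X\times\Y).
\]
\end{defn}

The problem depends on the inner products chosen on the two feature spaces. The next result says that almost every choice is good.

\begin{theorem}[Genericity]\label{thm:gen}
For every pair $(\alpha,\beta)$ satisfying the standing assumptions, the pair $(A_\#\alpha,B_\#\beta)$ is nondegenerate for Lebesgue-almost every $(A,B)\in\mathrm{GL}_p(\R)\times\mathrm{GL}_q(\R)$.
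\end{theorem}

Finiteness cannot be improved to uniqueness: if $\alpha$ is even, then $-M^*$ is optimal whenever $M^*$ is, for all $A$ and $B$. Alexandrov's theorem is a standard source of quadratic growth for generic linear perturbations of an objective; see \cite{DL}. Changes of coordinates are less informative, because they detect only $C^\top C$ and $CC^\top$. The main work is to show that, almost everywhere, the objective still controls $C$ itself up to finitely many signs.

\section{Entropic Maps}

We recall the map of \cite[Definition 4.3]{PP}. For small $\eps'$ the plan $\pi^{\eps'}$ is nonzero (Lemma~\ref{lem:excess}), so the definition makes sense.

\begin{defn}[Entropic map]
Let $\eps,\eps'>0$. Let $(f,g)$ be the balanced entropic potentials between $M^{\eps'}_\#\alpha^{\eps'}$ and $\beta^{\eps'}$ at regularization $\eps$. These are continuous functions such that
\begin{equation}\label{eq:gamma}
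\gamma_{\eps',\eps}\triangleq\exp\Big(\frac{f(M^{\eps'}x)+g(y)+\ip{M^{\eps'}x}{y}}{\eps}\Big)\,\alpha^{\eps'}\otimes\beta^{\eps'}
\end{equation}
belongs to $\Pi(\alpha^{\eps'},\beta^{\eps'})$. The \emph{entropic map} is
\[
T_{\eps',\eps}(x)\triangleq\frac{\int y\,e^{(g(y)+\ip{M^{\eps'}x}{y})/\eps}\dd\beta^{\eps'}(y)}{\int e^{(g(y)+\ip{M^{\eps'}x}{y})/\eps}\dd\beta^{\eps'}(y)} .
\]
\end{defn}

We can now state our main result. Put $\delta\triangleq\sqrt{\eps\log(1/\eps)}+\sqrt{\eps'\log(1/\eps')}$.

\begin{theorem}[Convergence of entropic maps]\label{thm:main}
Under the standing assumptions, the following hold.
\begin{enumerate}
\item Let $\eps_j'\to0$ and $\eps_n\to0$. Some subsequence $M^{\eps'_{j_h}}$ converges to an optimal matrix $M^*$. Along every such subsequence,
\[
T_{\eps'_{j_h},\eps_n}\longrightarrow T_*\quad\text{in }L^2(\alpha^*)\quad\text{as }\min(h,n)\to\infty,
\]
where $T_*$ is the Monge map of $M^*$.
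\item Assume \eqref{SC}. Let $M^*$ be an optimal matrix, let $w$ be its weight from Theorem~\ref{thm:stab}, and put $\Delta\triangleq\delta+\norm{M^{\eps'}-M^*}$. For all small $\eps,\eps'$,
\[
\tv{\alpha^{\eps'}-\alpha^*}+\int w\,|T_{\eps',\eps}-T_*|\dd\alpha^*\le K\Delta .
\]
If $\alpha$ has a bounded density, then also
\[
\norm{T_{\eps',\eps}-T_*}_{L^1(\alpha^*)}\le
\begin{cases}K\Delta&\text{if $M^*$ is surjective,}\\ K\sqrt{\Delta}&\text{otherwise.}\end{cases}
\]
\item If $(\alpha,\beta)$ is nondegenerate and $M^*$ is an optimal matrix nearest to $M^{\eps'}$, then $\Delta\le K\delta$. By Theorem~\ref{thm:gen}, this applies after almost every linear change of coordinates.
\end{enumerate}
\end{theorem}

Part 1 gives the conclusion of \cite[Theorem 4.4]{PP} as a joint limit. It does not assume surjectivity, (A1)--(A3), or that $\Y$ contains a given ball. Parts 2 and 3 make the convergence quantitative. They include the choice $\eps=\eps'$, for which $T_{\eps,\eps}$ is the barycentric projection of $\pi^\eps$ and no second transport problem has to be solved.

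\section{Sharpness of the Rates}

For nondegenerate data with a bounded source density, Theorem~\ref{thm:main} bounds the $L^1$ error of $T_{\eps,\eps}$ by a multiple of $(\eps\log(1/\eps))^{1/2}$ or $(\eps\log(1/\eps))^{1/4}$, according to the rank. Neither exponent can be increased, and nondegeneracy cannot be omitted.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are balanced problems, with $r=1$ and with $\alpha$ of bounded density, of each of the following kinds.
\begin{enumerate}
\item The data are nondegenerate, $p=q=1$, the optimal matrix is unique and surjective, and along a sequence $\eps\to0$,
\[
\norm{T_{\eps,\eps}-T_*}_{L^1(\alpha)}\ge c\,\eps^{1/2}\,(\log(1/\eps))^{-1}.
\]
\item The data are nondegenerate, $p=q=2$, the optimal matrix is unique and has rank one, and along a sequence $\eps\to0$,
\[
\norm{T_{\eps,\eps}-T_*}_{L^1(\alpha)}\ge c\,\eps^{1/4}\,(\log(1/\eps))^{-6}.
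\]
\item Let $\varrho$ be any continuous, strictly increasing function with $\varrho(0)=0$. There are data with $p=2$, $q=1$ and exactly two optimal matrices, both surjective, such that $\norm{T_{\eps,\eps}-T_*}_{L^1(\alpha)}\ge c\,\varrho(\eps)$ for both Monge maps and all small $\eps$.
\end{enumerate}
\end{theorem}

The loss in the second example comes from learning the cost. Regularization blurs two very close target points, which moves an entry of $M^\eps$ by about $\eps^{1/2}$. This reverses the order of many other pairs of target points, which have total mass about $\eps^{1/4}$ and are separated mainly in the direction that $c_{M^*}$ ignores.

\section{Conclusion and future work}

Entropic maps for inner-product CR-UOT converge without assumptions on the rank of the learned matrix or the regularity of the limit. For generic coordinates, the rank determines the optimal worst-case $L^1$ exponent. We have not determined the exact logarithmic factors or the optimal exponents in $L^2$. As in \cite[Theorem 4.4]{PP}, our results concern global minimizers. Theorem~\ref{thm:stab} also covers inexact solutions with small excess, but it does not say when block coordinate descent finds one.

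\appendix

\section{Appendix for Section 3}

\paragraph{Notation.}
Let $M(\pi)\triangleq rC(\pi)/\norm{C(\pi)}$, with $M(\pi)=0$ if $C(\pi)=0$. It minimizes $J(\cdot,\pi)$ on $\F_r$. For a probability measure $a$ and a bounded function $f$ with mean $\bar f$, let
\[
[f]_a\triangleq\tfrac12\Big(\sgn(f-\bar f)-\int\sgn(f-\bar f)\dd a\Big).
\]
Then
\begin{equation}\label{eq:sign}
|[f]_a|\le1,\qquad\int[f]_a\dd a=0,\qquad\int f\,[f]_a\dd a=\tfrac12\int|f-\bar f|\dd a .
\end{equation}

\subsection{Optimal couples and dual potentials}

\begin{lemma}\label{lem:basic}
Plans of bounded excess have bounded mass, and every minimizing sequence of $J$ has a subsequence converging to an optimal couple (weakly in $\pi$). With $C=C(\pi)$,
\begin{equation}\label{eq:sphere}
E(M,\pi)\ \ge\ r\norm{C}-\ip{M}{C}\ \ge\ \frac{\norm{C}}{2r}\norm{M-M(\pi)}^2,
\end{equation}
and the second inequality is an equality if $\norm{M}=r$. Every optimal couple satisfies $C(\pi^*)\neq0$ and $M^*=M(\pi^*)$.
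\end{lemma}

\begin{proof}
Jensen's inequality gives $D(\pi)\ge d(m(\pi))$, where $d(t)=m(\alpha)\varphi_1(t/m(\alpha))+m(\beta)\varphi_2(t/m(\beta))$ is superlinear. Also $\norm{C(\pi)}\le Km(\pi)$. This bounds the mass, and the claim on minimizing sequences follows from weak compactness and lower semicontinuity. The first inequality in \eqref{eq:sphere} says that $J(M(\pi),\pi)\ge\min J$. The second follows by expanding the square.

Suppose that $C(\pi^*)=0$. Then $\min J\ge d(t)$ for $t=m(\pi^*)$. Since $d$ is nonincreasing near $0$, this inequality holds for some $t>0$. Let $a,b$ be the normalizations of $\alpha,\beta$, and choose a coordinate $y_i$ that is not $b$-a.e.\ constant. The two plans $t(1\pm[x_1]_a[y_i]_b)\,a\otimes b$ have $D=d(t)$. By \eqref{eq:sign} they have different matrices $C$. One of them therefore has $C\ne0$, and so $J(M(\pi),\pi)<d(t)\le\min J$, a contradiction. Finally, \eqref{eq:sphere} gives $M^*=M(\pi^*)$.
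\end{proof}

Fix an optimal couple $(M^*,\pi^*)$ and put $e(\pi)\triangleq E(M^*,\pi)$. This is a convex function of $\pi$. By \eqref{eq:sphere},
\begin{equation}\label{eq:frozen}
e(\pi)=E(M(\pi),\pi)+\frac{\norm{C}}{2r}\norm{M^*-M(\pi)}^2\le3E(M,\pi)+\frac{\norm{C}}{r}\norm{M-M^*}^2 .
\end{equation}
In the setting of Theorem~\ref{thm:stab} we thus have $e(\pi)\le K\Delta_0^2$. In this subsection and the next, all plans satisfy $e(\pi)\le K$, and in particular have bounded mass.

\begin{lemma}\label{lem:dual}
The densities $\sigma_1^*=\mathrm{d}\alpha^*/\mathrm{d}\alpha$ and $\sigma_2^*=\mathrm{d}\beta^*/\mathrm{d}\beta$ are bounded. There is $v\in\mathcal C(\Y)$ such that the functions
\[
u(x)\triangleq\max_{y\in\Y}\{\ip{M^*x}{y}-v(y)\},\qquad\Gamma(x,y)\triangleq u(x)+v(y)-\ip{M^*x}{y}\ge0
\]
satisfy $\int\Gamma\dd\pi\le e(\pi)$. Moreover, $\tv{\pi_1-\alpha^*}\to0$ as $e(\pi)\to0$. Under \eqref{SC}, $\tv{\pi_1-\alpha^*}\le K\sqrt{e(\pi)}$.
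\end{lemma}

\begin{proof}
\emph{Step 1: Dual attainment.}
The conjugates $\psi_i(t)=\sup_{s\ge0}(st-\varphi_i(s))$ are finite, convex and nondecreasing. Fenchel--Rockafellar duality (see \cite[Section 4]{LMS}) gives
\[
-\min J=\inf\Big\{\int\psi_1(u)\dd\alpha+\int\psi_2(v)\dd\beta\ :\ u\in\mathcal C(\X),\ v\in\mathcal C(\Y),\ u(x)+v(y)\ge\ip{M^*x}{y}\Big\}.
\]
Replace $u$, and then $v$, by the smallest admissible function. This does not increase the objective. It makes the pair uniformly Lipschitz, with $u=t+O(1)$ and $v=-t+O(1)$ for some $t\in\R$. In the balanced case we can translate so that $t=0$. In the unbalanced case, the objective is at least $t\,(m(\alpha)s_1-m(\beta)s_2)-K$ for any fixed $s_i\in\dom\varphi_i$. By assumption the bracket can be given either sign, so $t$ is bounded along a minimizing sequence. The Arzel\`a--Ascoli theorem gives a minimizer, and we may take $u$ as in the statement.

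If $\pi$ has marginal densities $\sigma_1,\sigma_2$, then
\[
e(\pi)=\int\Gamma\dd\pi+\int\big[\varphi_1(\sigma_1)+\psi_1(u)-\sigma_1u\big]\dd\alpha+\int\big[\varphi_2(\sigma_2)+\psi_2(v)-\sigma_2v\big]\dd\beta ,
\]
and all three integrands are nonnegative. They vanish for $\pi^*$. Hence $\sigma_1^*\in\partial\psi_1(u)$ and $\sigma_2^*\in\partial\psi_2(v)$, so both densities are bounded.

\emph{Step 2: The first marginal.}
For $\alpha$-a.e.\ $x$, the convex function $b_x(s)=\varphi_1(s)+\psi_1(u(x))-su(x)\ge0$ vanishes only at $\sigma_1^*(x)$. Also $\int b_x(\sigma_1(x))\dd\alpha\le e(\pi)$. So $e(\pi)\to0$ forces $\sigma_1\to\sigma_1^*$ in $\alpha$-measure. Superlinearity of $\varphi_1$ gives uniform integrability, hence convergence in $L^1(\alpha)$. Under \eqref{SC}, $b_x(s)\ge c|s-\sigma_1^*(x)|^2$ when $|s-\sigma_1^*(x)|\le1$. By convexity, $b_x(s)\ge c|s-\sigma_1^*(x)|$ for the other values of $s$. The Cauchy--Schwarz inequality then gives $\tv{\pi_1-\alpha^*}\le K(\sqrt{e(\pi)}+e(\pi))$.
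\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}: Stability}

Part 1 follows from \eqref{eq:frozen} and Lemma~\ref{lem:dual}. We will construct $T_*$ and $w>0$ such that
\begin{equation}\label{eq:goal}
\int w(x)|y-T_*(x)|\dd\pi\le K\big(\sqrt{e(\pi)}+\tv{\pi_1-\alpha^*}\big).
\end{equation}
This gives part 2. If $e(\pi)=0$, then $\pi_1=\alpha^*$ by Lemma~\ref{lem:dual}, and \eqref{eq:goal} yields $\pi=(\mathrm{id},T_*)_\#\alpha^*$. So \eqref{eq:goal} also gives the claims on $\pi^*$.

\medskip\noindent\emph{Step 1: The surjective case.}
Let $\tilde T(z)$ be the lexicographically smallest maximizer of $\ip{z}{y}-v(y)$ over $\Y$, and let $T_*=\tilde T\circ M^*$. Then $\Gamma(x,T_*(x))=0$. Let $\mathbf e_i$ be a basis vector of $\R^p$ and $t>0$. The definition of $u$ gives
\[
\frac{u(x)-u(x-t\mathbf e_i)-\Gamma(x,y)}{t}\le\ip{M^*\mathbf e_i}{y}\le\frac{u(x+t\mathbf e_i)-u(x)+\Gamma(x,y)}{t}.
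\]
Applying this to $y$ and to $T_*(x)$, we get
\[
|\ip{M^*\mathbf e_i}{y-T_*(x)}|\le d_{i,t}(x)+\frac{\Gamma(x,y)}{t},\qquad d_{i,t}(x)\triangleq\frac{u(x+t\mathbf e_i)+u(x-t\mathbf e_i)-2u(x)}{t}.
\]
The function $u$ is convex and Lipschitz on $\R^p$, so $0\le d_{i,t}\le2\operatorname{Lip}(u)$. The integral of $d_{i,t}$ over a segment parallel to $\mathbf e_i$ telescopes and is at most $2t\operatorname{Lip}(u)$. Hence $\int_\X d_{i,t}\dd x\le Kt$.

Let $\rho^*$ be a finite Lebesgue density of $\alpha^*$ and put $w=1/\max(1,\rho^*)$. Then $\int wd_{i,t}\dd\pi_1\le Kt+K\tv{\pi_1-\alpha^*}$. Since $(M^*)^\top$ is injective, summing over $i$ gives
\[
\int w|y-T_*|\dd\pi\le K\Big(t+\frac{e(\pi)}{t}+\tv{\pi_1-\alpha^*}\Big).
\]
Optimizing in $t$ proves \eqref{eq:goal}. If $\alpha$ has a bounded density, so does $\alpha^*$. Then $w$ is bounded from below a.e., which proves part 3 in this case.

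\medskip\noindent\emph{Step 2: Rearranging the fibres.}
From now on $M^*$ is not surjective. Since $p\ge q$, there is a unit vector $\xi\in\ker M^*$. We have $C(\pi)\xi=r^{-1}\norm{C(\pi)}\,(M(\pi)-M^*)\xi$, so \eqref{eq:sphere} gives
\begin{equation}\label{eq:kernel}
|C(\pi)\xi|\le K\sqrt{e(\pi)} .
\end{equation}
Let $\tau=M^*_\#\pi_1$. Let $a_z$ and $b_z$ be the conditional laws of $x$ and $y$ under $\pi$ given $M^*x=z$, and let $\bar y_z$ be the mean of $b_z$. For $1\le i\le q$, define
\[
\pi^\pm\triangleq\int\Big(1\pm[\ip{\xi}{x}]_{a_z}\,[y_i]_{b_z}\Big)\,a_z\otimes b_z\dd\tau(z).
\]
By \eqref{eq:sign}, these plans are nonnegative, and they give $x$ and $(M^*x,y)$ the same laws as $\pi$ does. Hence $e(\pi^\pm)=e(\pi)$. Put $\omega(a)\triangleq\min_{s\in\R}\int|\ip{\xi}{x}-s|\dd a$. Using \eqref{eq:sign} again,
\[
\big(C(\pi^+)\xi-C(\pi^-)\xi\big)_i\ge\frac12\int\omega(a_z)\int|(y-\bar y_z)_i|\dd b_z\dd\tau(z).
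\]
We apply \eqref{eq:kernel} to $\pi^\pm$ and sum over $i$ to obtain
\begin{equation}\label{eq:fibre}
\int\omega(a_z)\int|y-\bar y_z|\dd b_z\dd\tau(z)\le K\sqrt{e(\pi)} .
\end{equation}

\medskip\noindent\emph{Step 3: The map and the weight.}
Write $\tau^*,a_z^*,b_z^*$ for the objects associated with $\pi^*$. The linear map $x\mapsto(M^*x,\ip{\xi}{x})$ is onto $\operatorname{Im}M^*\times\R$, so it sends $\alpha^*$ to an absolutely continuous measure on that space. Thus $\omega(a_z^*)>0$ for $\tau^*$-a.e.\ $z$. Since $e(\pi^*)=0$, inequality \eqref{eq:fibre} shows that $b_z^*$ is a Dirac mass, at a point $\tilde T(z)$, for $\tau^*$-a.e.\ $z$. Put $\tilde w(z)=\min(1,\omega(a_z^*))$. On the exceptional null set, let $\tilde w=1$ and let $\tilde T$ be a fixed point of $\Y$. Define $T_*=\tilde T\circ M^*$ and $w=\tilde w\circ M^*$.

We now apply \eqref{eq:fibre} to $(\pi+\pi^*)/2$, for which $e\le e(\pi)/2$. Let $k=\mathrm{d}\tau^*/\mathrm{d}(\tau+\tau^*)$. The conditional laws of this plan are
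\[
\hat a_z=ka_z^*+(1-k)a_z,\qquad\hat b_z=k\delta_{\tilde T(z)}+(1-k)b_z .
\]
On the set $G=\{1/4\le k\le3/4\}$ we have $\omega(\hat a_z)\ge\tilde w(z)/4$. For every $y_0\in\R^q$, the triangle inequality also gives $\int|y-y_0|\dd\hat b_z\ge\frac14\int|y-\tilde T(z)|\dd b_z$ on $G$. Therefore
\[
\int_{\{M^*x\in G\}}w|y-T_*|\dd\pi\le K\sqrt{e(\pi)} .
\]
Since $|\tau-\tau^*|=|2k-1|(\tau+\tau^*)$, we have $\tau(G^c)\le2\tv{\tau-\tau^*}\le2\tv{\pi_1-\alpha^*}$. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: Removing the weight.}
Suppose that $\alpha$ has a bounded density. Under $\alpha^*$, the pair $(M^*x,\ip{\xi}{x})$ then has bounded support and a density bounded by some $K_1$. Let $\theta$ be the density of $\tau^*$ on $\operatorname{Im}M^*$. The conditional density of $\ip{\xi}{x}$ given $z$ is at most $K_1/\theta(z)$, so $\omega(a_z^*)\ge\theta(z)/(4K_1)$. For $0<t\le1$ we get $\alpha^*(w<t)\le\tau^*(\theta<4K_1t)\le Kt$. Splitting the integral according to whether $w\ge t$,
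\[
\int|y-T_*|\dd\pi\le K\Big(\frac{\Delta_1}{t}+t+\tv{\pi_1-\alpha^*}\Big).
\]
As $\Delta_1\le K$, optimizing in $t$ gives the bound $K\sqrt{\Delta_1}$. \qed

\subsection{Proof of Theorem \ref{thm:gen}: Genericity}

Divergences are invariant under invertible linear maps. So for $\theta=(A,B)$, the optimal value for the data $(A_\#\alpha,B_\#\beta)$ is $-W(\theta)$, where
\[
W(A,B)\triangleq\max_\pi\ \big\{r\norm{BC(\pi)A^\top}-D(\pi)\big\}.
\]
This function is convex in $A$. Locally in $\theta$, the maximizers have bounded mass. Thus $W$ is locally a supremum of the functions $\ip{M}{BC(\pi)A^\top}-D(\pi)$, whose Hessians are uniformly bounded, and so $W$ is locally semiconvex. By Alexandrov's theorem \cite[Theorem 14.25]{Villani}, there is a Borel set of full measure, whose points we call \emph{regular}, at which $W$ is differentiable and
\begin{equation}\label{eq:alex}
W(\theta+h)=W(\theta)+\ip{\nabla W(\theta)}{h}+O(\norm{h}^2),\qquad\nabla W(\theta+h)=\nabla W(\theta)+O(\norm{h}).
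\end{equation}
In the second formula, $\theta+h$ ranges over points of differentiability.

Put $P(\theta)\triangleq\nabla_AW(\theta)A^\top$. The substitution $(A,B)\mapsto(AA_0,BB_0)$ turns $W$ and $P$ into the corresponding functions for the data $((A_0)_\#\alpha,(B_0)_\#\beta)$. When we argue at a single point, we may therefore assume that it is $(I,I)$.

\medskip\noindent\emph{Step 1: Control of $C^\top C$ and $CC^\top$.}
Let $\theta=(I,I)$ be regular. Let $\pi$ be a plan with $\eta^2\triangleq E(M(\pi),\pi)$ small, and put $C=C(\pi)$. By Lemma~\ref{lem:basic}, $c\le\norm{C}\le K$. Using $\pi$ as a competitor at $\theta+h$, we find for small $h$ that
\[
W(\theta+h)\ge W(\theta)-\eta^2+\ip{G(C)}{h}-K\norm{h}^2,\qquad G(C)\triangleq\frac{r}{\norm{C}}\,(C^\top C,\,CC^\top).
\]
Comparing with \eqref{eq:alex} and optimizing in $h$ gives $\norm{G(C)-\nabla W(\theta)}\le K\eta$. In particular $\nabla W(\theta)=G(C_*)$, where $C_*=C(\pi^*)$ for any optimal plan $\pi^*$. Each component of $G(C)$ has trace $r\norm{C}$. It follows that
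\begin{equation}\label{eq:gram}
C^\top C=C_*^\top C_*+O(\eta),\qquad CC^\top=C_*C_*^\top+O(\eta).
\end{equation}
It also follows that, at any regular $\theta$, we have $P(\theta)=rC_\theta^\top C_\theta/\norm{C_\theta}$. Here $C_\theta=BC(\pi)A^\top$ and $\pi$ is any maximizer at $\theta$.

\medskip\noindent\emph{Step 2: For a.e.\ $\theta$, the positive eigenvalues of $P(\theta)$ are simple.}
Let $Z_k$ be the set of regular points at which $P$ has exactly $k$ distinct eigenvalues and has a multiple positive eigenvalue. Suppose that $Z_k$ has positive measure. By the theorems of Fubini and Lebesgue, it contains a point $(A_0,B_0)$ such that $A_0$ is a density point of $\{A:(A,B_0)\in Z_k\}$. Normalize this point to $(I,I)$.

Let $\lambda>0$ be a multiple eigenvalue of $P_0=P(I,I)$, with eigenprojection $\Pi_0$. Choose a symmetric, traceless matrix $H\ne0$ with $H=\Pi_0H\Pi_0$. By density, there are $t_n\downarrow0$ and $H_n\to H$ such that $\theta_n=(I+t_nH_n,I)\in Z_k$. By \eqref{eq:alex}, both $G_n=\nabla_AW(\theta_n)$ and $P_n=P(\theta_n)$ equal $P_0+O(t_n)$.

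The symmetric matrices $P_n$ and $P_0$ have the same number of distinct eigenvalues. For large $n$, therefore, $P_n$ has a single eigenvalue $\lambda_n$ near $\lambda$, with eigenprojection $\Pi_n=\Pi_0+O(t_n)$. Hence
\[
\Pi_0(P_n-\lambda_nI)\Pi_0=(\Pi_0-\Pi_n)(P_n-\lambda_nI)(\Pi_0-\Pi_n)=O(t_n^2).
\]
As $H$ is traceless, this gives $\ip{P_n-P_0}{H}=O(t_n^2)$. On the other hand, $P_n=G_n+t_nG_nH_n^\top$, and convexity in $A$ gives $\ip{G_n-P_0}{H_n}\ge0$. Thus
\[
\ip{P_n-P_0}{H}=\ip{G_n-P_0}{H_n}+t_n\ip{P_0H}{H}+o(t_n)\ge t_n\lambda\norm{H}^2+o(t_n),
\]
which is a contradiction.

\medskip\noindent\emph{Step 3: Control on the kernel.}
Let $N(\theta)$ be the orthogonal projection onto $\ker P(\theta)=\ker C_\theta$. We claim that for a.e.\ $\theta$,
\begin{equation}\label{eq:ray}
W\big((I+sN(\theta))A,B\big)=W(A,B)\quad\text{for some }s>0 .
\end{equation}
The argument is modelled on the fact that endpoints of transport rays are negligible \cite{CFM}. The left side of \eqref{eq:ray} is nondecreasing in $s\ge0$, so the set $Z$ of regular points where \eqref{eq:ray} fails is measurable.

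For $\theta\in Z$ and $0<t<1$, put $\theta_t=((I-tN(\theta))A,B)$. Right multiplication by $I-tN(\theta)$ does not increase norms, and it fixes $C_\theta$. So $W(\theta_t)=W(\theta)$, and a maximizer at $\theta$ is also a maximizer at $\theta_t$, with $C_{\theta_t}=C_\theta$. If $\theta_t$ is regular, then $N(\theta_t)=N(\theta)$, and \eqref{eq:ray} holds at $\theta_t$ with $s=t/(1-t)$. In every case, $\theta_t\notin Z$.

By \eqref{eq:alex}, the regular set is a countable union of measurable sets on which $P$ is Lipschitz. Subdivide them so that, on each piece, $P$ has constant rank and its positive eigenvalues are bounded away from zero. Then $N$ is Lipschitz on each piece. If $Z$ had positive measure, it would contain a compact set $Z'$ of positive measure on which $N$ is Lipschitz. On $Z'$, the maps $\theta\mapsto\theta_t$ are bi-Lipschitz with constants tending to $1$ as $t\to0$. Their images therefore have measure tending to that of $Z'$. But these images lie in $\{\theta:0<\operatorname{dist}(\theta,Z')\le Kt\}$, whose measure tends to $0$. This contradiction proves the claim.

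If \eqref{eq:ray} holds at $(I,I)$, then every plan as in Step 1 satisfies $r\norm{C(I+sN)}-r\norm{C}\le\eta^2$. Since $\norm{C(I+sN)}^2=\norm{C}^2+(2s+s^2)\norm{CN}^2$, we get
\begin{equation}\label{eq:CN}
CN=O(\eta).
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.}
Let $(I,I)$ be a regular point at which the conclusions of Steps 2 and 3 hold. Then $C_*$ has a singular value decomposition $\sum_{i\le l}s_iu_iv_i^\top$ with $s_1>\dots>s_l>0$ and $l\le q$. The identity $(CC^\top)C=C(C^\top C)$ and \eqref{eq:gram} give
\[
(C_*C_*^\top-s_i^2I)\,Cv_i=O(\eta),\qquad|Cv_i|^2=s_i^2+O(\eta).
\]
Since $s_i^2$ is a simple positive eigenvalue, $Cv_i=\pm s_iu_i+O(\eta)$. Together with \eqref{eq:CN}, this puts $C$ within $K\eta$ of one of the $2^l$ matrices $\sum_i\pm s_iu_iv_i^\top$. Call that matrix $C'$.

Taking $\eta=0$ shows that the matrix $C(\pi^*)$ of every optimal plan is in this finite list. So there are at most $2^q$ optimal matrices. For small $\eta$, Lemma~\ref{lem:basic} shows that $C'$ itself comes from an optimal plan. Then $M^*=rC'/\norm{C'}$ is optimal, and $\norm{M(\pi)-M^*}\le K\eta$. Since $\eta^2\le E(M,\pi)$, inequality \eqref{eq:sphere} gives $\norm{M-M^*}^2\le KE(M,\pi)$ whenever the excess is small. For the other couples the required bound holds because $\F_r$ is bounded. \qed

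\section{Appendix for Section 4}

\subsection{The excess of entropic plans}

The next estimate uses the block approximation of \cite{CDPS}, applied to one marginal as in \cite{EN}.

\begin{lemma}\label{lem:excess}
For small $\eps,\eps'$, we have $E(M^{\eps'},\pi^{\eps'})\le K\eps'\log(1/\eps')$, $\pi^{\eps'}\ne0$, and $E(M^{\eps'},\gamma_{\eps',\eps})\le K\delta^2$.
\end{lemma}

\begin{proof}
For $0<t<1/2$, partition $\Y$ into $n\le Kt^{-q}$ Borel sets $\Y_k$ of diameter at most $t$. Given a plan $\pi$ of mass $m\in(0,K]$, define
\[
\pi^{[t]}\triangleq\sum_{k:\,\pi_2(\Y_k)>0}\frac{(\pi|_{\X\times\Y_k})_1\otimes\pi_2|_{\Y_k}}{\pi_2(\Y_k)} .
\]
This plan has the same marginals as $\pi$, and $\norm{C(\pi^{[t]})-C(\pi)}\le Kt$. Its density with respect to $\pi_1\otimes\pi_2$ is at most $1/\pi_2(\Y_k)$ on $\X\times\Y_k$. Hence
\[
\KL(\pi^{[t]}\,|\,\pi_1\otimes\pi_2)\le m\log(n/m)-m+m^2\le K\log(1/t).
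\]

First take $\pi=\pi^*$ and $t=\eps'$. Since $\sigma_1^*$ and $\sigma_2^*$ are bounded, we also have $\KL(\pi^{[t]}\,|\,\alpha\otimes\beta)\le K\log(1/t)$. Comparing $(M^{\eps'},\pi^{\eps'})$ with $(M^*,\pi^{[t]})$ and using $\KL\ge0$ gives the first claim. The zero plan has positive excess by Lemma~\ref{lem:basic}, which gives the second.

By its form \eqref{eq:gamma}, the plan $\gamma_{\eps',\eps}$ minimizes $J(M^{\eps'},\gamma)+\eps\KL(\gamma\,|\,\alpha^{\eps'}\otimes\beta^{\eps'})$ over $\Pi(\alpha^{\eps'},\beta^{\eps'})$. Indeed, on that set this functional equals $\eps\KL(\gamma\,|\,\gamma_{\eps',\eps})$ plus a constant. Comparison with $(\pi^{\eps'})^{[\eps]}$ gives the third claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Convergence of entropic maps}

Write $\gamma=\gamma_{\eps',\eps}$ and $T=T_{\eps',\eps}$. The map $T$ takes values in the convex hull of $\Y$, and it is the conditional mean of $y$ given $x$ under $\gamma$. Also $\gamma_1=\alpha^{\eps'}$. For any Borel function $0\le\zeta\le1$, Jensen's inequality gives
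\begin{equation}\label{eq:jensen}
\int\zeta\,|T-T_*|\dd\alpha^*\le\int\zeta(x)\,|y-T_*(x)|\dd\gamma+\operatorname{diam}(\Y)\,\tv{\alpha^{\eps'}-\alpha^*}.
\end{equation}
We apply Theorem~\ref{thm:stab} to the couple $(M^{\eps'},\gamma)$. By Lemma~\ref{lem:excess}, it has $\Delta_0\le K\Delta$.

\emph{Part 1.} By Lemma~\ref{lem:excess}, $(M^{\eps_j'},\pi^{\eps_j'})$ is a minimizing sequence of $J$, so Lemma~\ref{lem:basic} provides the subsequence. Along any such subsequence, $\Delta_0\to0$ as $\min(h,n)\to\infty$, and hence $\Delta_1\to0$. Taking $\zeta=w$ in \eqref{eq:jensen} gives $\int w|T-T_*|\dd\alpha^*\to0$. Since $w>0$, we have $T\to T_*$ in $\alpha^*$-measure. The maps are uniformly bounded, so they converge in $L^2(\alpha^*)$.

\emph{Part 2.} Under \eqref{SC} we have $\Delta_1\le K\Delta$. Combine parts 2 and 3 of Theorem~\ref{thm:stab} with \eqref{eq:jensen}, for $\zeta=w$ and $\zeta=1$ respectively.

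\emph{Part 3.} Nondegeneracy and Lemma~\ref{lem:excess} give $\norm{M^{\eps'}-M^*}\le K\delta$. There are finitely many optimal matrices, so the constants in part 2 can be chosen independently of $M^*$. \qed

\section{Appendix for Section 5}

Throughout this appendix the problem is balanced, $r=1$ and $T=T_{\eps,\eps}$. The plan $\pi^\eps$ equals $\gamma_{\eps,\eps}$, so it has the form \eqref{eq:gamma}.

\subsection{Proof of Theorem \ref{thm:sharp}, part 1: Full rank}

Let $\alpha$ be Lebesgue measure on $\X=\Y=[1,2]$. For $k\ge4$, put $L_k=2^k$, $\eps_k=e^{-L_k}$ and $s_k=\sqrt{\eps_k}$. Choose in $[1,2]$, for each $k$, a family of $\lfloor1/(6s_kL_k)\rfloor$ intervals of length $6s_k$, called windows, so that all windows are disjoint. Cut each window into six equal cells. Let $T_*$ send each cell to its left endpoint and be the identity elsewhere, and let $\beta=(T_*)_\#\alpha$.

Every coupling has $C(\pi)\ge1$. Hence $M^\eps=M^*=1$ and $E(M,\pi)\ge|1-M|$, so the data are nondegenerate. The map $T_*$ is nondecreasing, so it is the Monge map.

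Fix $\eps=\eps_k$ and $s=s_k$. We have $T=\Lambda'$, where $\Lambda(x)=\eps\log\int e^{(g(y)+xy)/\eps}\dd\beta$ is convex. Consider a window $[x_0-3s,x_0+3s]$ on which $\int|T-T_*|\le s^2$. Since $T$ is monotone, looking at the two outer cells shows that $|T-x_0|\le4s$ on $[x_0-2s,x_0+2s]$. Let $\mathbb E_x$ denote conditional expectation given $x$ under $\pi^\eps$. For $|x-x_0|\le s$,
\[
\mathbb E_x\,e^{\pm s(y-T(x))/\eps}=e^{(\Lambda(x\pm s)-\Lambda(x)\mp sT(x))/\eps}\le e^{8s^2/\eps}=e^8 .
\]
Using $t^2\le e^t+e^{-t}$ and $s^2=\eps$, we obtain $T'(x)=\eps^{-1}\mathbb E_x(y-T(x))^2\le2e^8$. For $0<t<s/(8e^8)$, it follows that $T(x_0+t)-T(x_0-t)\le s/2$, whereas $T_*(x_0+t)-T_*(x_0-t)=s$. Thus $\int|T-T_*|\ge cs^2$ on every window of generation $k$. Summing over these windows gives $\norm{T-T_*}_{L^1}\ge c\sqrt{\eps_k}/L_k$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}, part 2: Deficient rank}

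\emph{Step 1: Construction.}
Let $L_1$ be large, $L_{k+1}=e^{2L_k}$ and $\eps_k=e^{-L_k}$. We use a countable family of squares, each with three parameters $(s,b,\eta)$. Writing $L=L_k$ and $\eps=\eps_k$, generation $k$ consists of the following squares.
\[
\begin{array}{l|c|ccc}
&\text{number}&s&b&\eta\\\hline
\text{large}&1&L^{-1}&\eps L^{-4}&\eps^{1/2}L^{-2}\\
\text{small}&n=\lfloor\eps^{-1/4}L^{3}\rfloor&\eps^{1/4}L^{-4}&\eps^{1/2}L^{-7}&L^{-1}
\end{array}
\]
All squares satisfy $b\le\min(s/2,\eta)$ and $s,\eta\le1/L_1$. The sides in generation $k$ add up to at most $2/L_k$. So we can choose centres $c_i$ such that the intervals $(c_i-2s_i,c_i+2s_i)$ are disjoint and contained in $[1,2]$. Put
\[
Q_i=[c_i-s_i/2,\,c_i+s_i/2]\times[-s_i/2,\,s_i/2],\qquad y_i^\pm=(c_i\pm b_i,\ \pm\eta_i-h).
\]
Let $\alpha$ be Lebesgue measure on $\bigcup_iQ_i$. Let $T_*=y_i^-$ on the left half of $Q_i$ and $T_*=y_i^+$ on the right half. Put $\beta=(T_*)_\#\alpha$, $\pi^*=(\mathrm{id},T_*)_\#\alpha$ and $C_*=C(\pi^*)$. Choose the constant $h$ so that $(C_*)_{21}=\int y_2x_1\dd\pi^*=0$. By symmetry in $x_2$, the only nonzero entry of $C_*$ is $(C_*)_{11}\ge m(\alpha)\ge L_1^{-2}$.

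\medskip\noindent\emph{Step 2: The duality gap.}
Let $U(t)=t^2/2$ outside the intervals $[c_i-s_i/2,c_i+s_i/2]$. Extend $U$ continuously, with slopes $c_i-b_i$ and $c_i+b_i$ on the left and right halves of the $i$th interval. On that interval, $|U(t)-t^2/2|\le s_i^2/4$. Define
\[
\Gamma(x,y_j^\pm)=U(x_1)-U(c_j)-(c_j\pm b_j)(x_1-c_j).
\]
This function vanishes on the graph of $T_*$, and $\Gamma+x_1y_1$ is a function of $x$ plus a function of $y$. So for every $\pi\in\Pi(\alpha,\beta)$,
\[
e\triangleq(C_*)_{11}-C(\pi)_{11}=\int\Gamma\dd\pi .
\]
Call a pair $(x,y)\in Q_i\times\{y_j^+,y_j^-\}$ a \emph{swap} if $i=j$ and $y\neq T_*(x)$, and a \emph{leak} if $i\ne j$. Then
\begin{equation}\label{eq:swapleak}
\Gamma=2b_i|x_1-c_i|\ \text{ on swaps},\qquad\Gamma\ge\tfrac1{32}|c_i-c_j|^2\ \text{ on leaks}.
\end{equation}
To check the second bound, put $d=|c_i-c_j|\ge2(s_i+s_j)$ and $t=|x_1-c_j|\ge3d/4$. Then $\Gamma\ge t^2/2-b_jt-(s_i^2+s_j^2)/4\ge3d^2/32-d^2/16$.

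The points $y_j^+$ and $y_j^-$ have equal mass. Therefore
\[
\Phi_j(\pi)\triangleq\eta_j\int x_1\,(\mathbf 1_{y=y_j^+}-\mathbf 1_{y=y_j^-})\dd\pi=\eta_j\int(x_1-c_j)(\mathbf 1_{y=y_j^+}-\mathbf 1_{y=y_j^-})\dd\pi .
\]
We have $\Phi_j(\pi^*)=\eta_js_j^3/4$ and $C(\pi)_{21}=\sum_j(\Phi_j(\pi)-\Phi_j(\pi^*))$. Compare the last integrand at $(x,y)$ and at $(x,T_*(x))$. For any set $I$ of indices, this gives
\begin{equation}\label{eq:Phi}
\Big|\sum_{j\in I}\big(\Phi_j(\pi)-\Phi_j(\pi^*)\big)\Big|\le2\int_{\text{swaps}}\mathbf 1_{i\in I}\,\eta_i|x_1-c_i|\dd\pi+\frac{2}{L_1}\int_{\text{leaks}}\mathbf 1_{i\in I\text{ or }j\in I}\,|c_i-c_j|\dd\pi .
\end{equation}

\medskip\noindent\emph{Step 3: Optimality and nondegeneracy.}
Let $\mu_i$ be the $\pi$-mass of the swaps in $Q_i$. Since $\alpha$ has density $1$, the integral of $|x_1-c_i|$ over these swaps is at least $\mu_i^2/(4s_i)$. By \eqref{eq:swapleak}, $\sum_ib_i\mu_i^2/s_i\le2e$.

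We estimate $C(\pi)_{21}$ by \eqref{eq:Phi}, and the second column by $C(\pi)_{l2}=\int x_2\,(y-T_*(x))_l\dd\pi$. With an absolute constant $K_0$, each of these three entries is bounded in absolute value by
\[
\sum_is_i\eta_i\mu_i+\frac{K_0}{L_1}\int\sqrt\Gamma\dd\pi\le\Big(2\sum_i\frac{\eta_i^2s_i^3}{b_i}\Big)^{1/2}\sqrt e+\frac{K_0}{L_1}\sqrt{m(\alpha)\,e}.
\]
Generation $k$ contributes at most $L_k^{-3}+L_k^{-4}$ to the last sum, and $m(\alpha)\le2L_1^{-2}$. So the three entries are at most an absolute constant times $L_1^{-3/2}\sqrt e$. Moreover $C(\pi)_{11}\ge0$, which gives $C(\pi)_{11}^2\le\norm{C_*}^2-L_1^{-2}e$. Fixing $L_1$ large enough, we obtain
\[
\norm{C(\pi)}^2\le\norm{C_*}^2-\tfrac12L_1^{-2}e,\qquad\norm{C(\pi)-C_*}^2\le Ke .
\]
Thus $\pi^*$ is optimal, $M^*=\operatorname{diag}(1,0)$ is the only optimal matrix, and $e\le KE(M,\pi)$ for every $M$. Together with \eqref{eq:sphere}, these bounds show that the data are nondegenerate.

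\medskip\noindent\emph{Step 4: The entropic matrix.}
Let $k\to\infty$, and write $\eps=\eps_k$, $L=L_k$, $\pi=\pi^\eps$ and $M=M^\eps=C(\pi)/\norm{C(\pi)}$. By Step 3 and Lemma~\ref{lem:excess}, $e\le K\eps L$ and $\norm{M-M^*}\le K\sqrt{\eps L}$. By \eqref{eq:gamma}, there are constants $\kappa_j>0$ such that, for a.e.\ $x$,
\begin{equation}\label{eq:ratio}
R_j(x)\triangleq\frac{\pi(y_j^+\,|\,x)}{\pi(y_j^-\,|\,x)}=\kappa_j\exp\Big(\frac{2}{\eps}\ip{Mx}{(b_j,\eta_j)}\Big).
\end{equation}
We split $C(\pi)_{21}=\sum_j(\Phi_j(\pi)-\Phi_j(\pi^*))$ into four parts.
\begin{itemize}[leftmargin=*]
\item \emph{The large square of generation $k$.} The exponent in \eqref{eq:ratio} is $O((b_j+\eta_j\sqrt{\eps L})/\eps)=O(L^{-3/2})$, uniformly on the support of $\alpha$. The two points have equal mass, so $R_j=1+O(L^{-3/2})$. Hence $|\Phi_j(\pi)|\le K\eta_js_j^2L^{-3/2}=o(\eta_js_j^3)$. This square contributes $-(\frac14+o(1))\,\eps^{1/2}L^{-5}$.
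\item \emph{The small squares of generation $k$.} In \eqref{eq:Phi}, the swaps give at most $n\eta s^3\le\eps^{1/2}L^{-10}$. The relevant leaks have $|c_i-c_j|\ge s$. By \eqref{eq:swapleak}, they give at most $Ke/s\le K\eps^{3/4}L^5$.
\item \emph{Earlier generations.} Their parameters satisfy $s_i\ge b_i\ge1/L$. By \eqref{eq:swapleak} and \eqref{eq:Phi}, they give at most $KLe\le K\eps L^2$.
\item \emph{Later generations.} Here $|\Phi_j|\le2\eta_js_j^2$ for both plans, and $\eta_j\le1/L_{k+1}=\eps^2$. They give at most $K\eps^2$.
\end{itemize}
Consequently $M_{21}\le-c\,\eps^{1/2}L^{-5}$ for large $k$.

\medskip\noindent\emph{Step 5: The small squares are reversed.}
For a small square $Q_j$ of generation $k$, with $k$ large,
\[
M_{11}b+M_{21}\eta\le\eps^{1/2}L^{-7}-c\,\eps^{1/2}L^{-6}<0 .
\]
So $R_j$ is decreasing in $x_1$. If $x$ is in the left half of $Q_j$ and $x'=x+(s/2,0)$, then $R_j(x)\ge1$ or $R_j(x')\le1$.

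Let $\lambda(x)$ be the conditional probability of a leak given $x$. On $Q_j$, the quantity $T(x)_2+h$ differs from $\eta\,(\pi(y_j^+|x)-\pi(y_j^-|x))$ by at most $\lambda(x)$. On the other hand, $T_*(x)_2+h=-\eta$ and $T_*(x')_2+h=\eta$. Hence $|T-T_*|\ge\eta-\lambda$ at $x$ or at $x'$. By \eqref{eq:swapleak}, the leaks from these squares have total mass at most $32e/s^2$. Integrating over the left halves, we conclude that
\[
\norm{T-T_*}_{L^1(\alpha)}\ge\tfrac12n\eta s^2-\frac{32e}{s^2}\ge\tfrac14\,\eps^{1/4}L^{-6}-K\eps^{1/2}L^9 .
\]
This proves the claim for large $k$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}, part 3: No rate for degenerate data}

In this subsection $\pi$ denotes the circle constant. Choose a smooth $\pi$-periodic function $\chi\ge0$ that vanishes exactly on $\pi\mathbb Z$, to infinite order, and satisfies
\begin{equation}\label{eq:flat}
|\chi'(\vartheta)|\le\eps^3\quad\text{whenever }|\vartheta|\le\varrho(\eps)\text{ and $\eps$ is small}.
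\end{equation}
A sum of bump functions on overlapping dyadic intervals, with coefficients decreasing fast enough, has these properties. Choose a smooth $k:[1,2]\to\R$ with $\int_1^2t^2k(t)\dd t=0$ and $\int_1^2k(t)\dd t=1$. In polar coordinates $(t,\theta)$, let $\alpha$ have the Lebesgue density
\[
\rho(t,\theta)=\rho_0-(\chi''+\chi)(\theta+\pi/2)+k(t)\sin2\theta,\qquad1\le t\le2,
\]
where the constant $\rho_0$ is so large that $\rho\ge1$. Let $\beta=\frac12m(\alpha)(\delta_{-1}+\delta_1)$.

The measure $\alpha$ is even. For a fixed row vector $M$, the conditional probabilities $e^{yMx/\eps}/(2\cosh(Mx/\eps))$, $y=\pm1$, therefore define a coupling of $\alpha$ and $\beta$. It has the form \eqref{eq:gamma}, so it is the entropic minimizer for this $M$. Up to constants independent of $M$, the unregularized and entropic values are
\[
V_0(M)=-\int|Mx|\dd\alpha,\qquad V_\eps(M)=-\eps\int\log\cosh(Mx/\eps)\dd\alpha .
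\]
Both decrease strictly along rays, so their minimizers have the form $M=(\cos\vartheta,\sin\vartheta)$. On the circle, $(\partial_\theta^2+1)|\cos\theta|=2(\delta_{\pi/2}+\delta_{3\pi/2})$. This gives $V_0=\text{const}+\frac{28}{3}\chi(\vartheta)$. Thus the optimal matrices are $\pm(1,0)$, and the Monge maps are $\pm\sgn x_1$.

With $\ell(s)=\log(1+e^{-2s})$, we have
\[
V_\eps=\text{const}+\frac{28}{3}\chi(\vartheta)-\eps\int_1^2\!\int_0^{2\pi}\ell\Big(\frac{t|\cos\theta|}{\eps}\Big)\rho(t,\theta+\vartheta)\,t\dd\theta\dd t .
\]
As $\eps\to0$, the measures $\eps^{-1}t\,\ell(t|\cos\theta|/\eps)\dd\theta$ converge weakly to $c_0(\delta_{\pi/2}+\delta_{3\pi/2})$, uniformly in $t\in[1,2]$, where $c_0=2\int_0^\infty\ell>0$. The angle $\vartheta_\eps$ of $M^\eps$ tends to $0$ modulo $\pi$, by Lemmas~\ref{lem:basic} and~\ref{lem:excess}. The first-order condition at $\vartheta_\eps$ therefore reads
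\[
\frac{28}{3}\chi'(\vartheta_\eps)=\eps^2\Big(2c_0\int_1^2\partial_\theta\rho(t,\pi/2)\dd t+o(1)\Big)=\eps^2\,(-4c_0+o(1)).
\]
By \eqref{eq:flat}, $\operatorname{dist}(\vartheta_\eps,\pi\mathbb Z)>\varrho(\eps)$ for small $\eps$. The entropic map is $T(x)=\tanh(M^\eps x/\eps)$. For each Monge map $T_*$, the signs of $T$ and $T_*$ are opposite on a sector of angle at least $\varrho(\eps)$. There $|T-T_*|\ge1$, which gives the claim. \qed

\begin{thebibliography}{99}

\bibitem{scot} P.~Demetci, R.~Santorella, B.~Sandstede, W.~S.~Noble and R.~Singh. SCOT: single-cell multi-omics alignment with optimal transport. \emph{J. Comput. Biol.} 29:3--18, 2022.

\bibitem{alvarez} D.~Alvarez-Melis, S.~Jegelka and T.~Jaakkola. Towards optimal transport with global invariances. \emph{AISTATS}, 2019.

\bibitem{sebbouh} O.~Sebbouh, M.~Cuturi and G.~Peyr\'e. Structured transforms across spaces with cost-regularized optimal transport. \emph{AISTATS}, 2024.

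\bibitem{vayer} T.~Vayer. A contribution to optimal transport on incomparable spaces. arXiv:2011.04447.

\bibitem{PP} E.~Pardini and K.~Papagiannouli. Structured matching via cost-regularized unbalanced optimal transport. arXiv:2511.19075.

\bibitem{LMS} M.~Liero, A.~Mielke and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211:969--1117, 2018.

\bibitem{PNW} A.-A.~Pooladian and J.~Niles-Weed. Entropic estimation of optimal transport maps. arXiv:2109.12004.

\bibitem{CPT} G.~Carlier, P.~Pegon and L.~Tamanini. Convergence rate of general entropic optimal transport costs. arXiv:2206.03347.

\bibitem{MS} H.~Malamut and M.~Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940.

\bibitem{SGK} R.~Sadhu, Z.~Goldfeld and K.~Kato. Approximation rates of entropic maps in semidiscrete optimal transport. arXiv:2411.07947.

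\bibitem{NPT} L.~Nenna, P.~Pegon and L.~Tocquec. Convergence rates for regularized unbalanced optimal transport: the discrete case. arXiv:2507.07917.

\bibitem{ZGMS} Z.~Zhang, Z.~Goldfeld, Y.~Mroueh and B.~K.~Sriperumbudur. Gromov--Wasserstein distances: entropic regularization, duality, and sample complexity. arXiv:2212.12848.

\bibitem{DLV} T.~Dumont, T.~Lacombe and F.-X.~Vialard. On the existence of Monge maps for the Gromov--Wasserstein problem. arXiv:2210.11945.

\bibitem{HSY} Q.~Huang, L.~Sun and J.~Yang. Monge maps for the Gromov--Wasserstein problem with a focus on elliptical marginals. arXiv:2612.32627.

\bibitem{LN} W.~Li and R.~H.~Nochetto. Quantitative stability and error estimates for optimal transport plans. arXiv:2004.05299.

\bibitem{CDM} G.~Carlier, A.~Delalande and Q.~M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. \emph{Found. Comput. Math.}, 2024.

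\bibitem{DL} D.~Drusvyatskiy and A.~S.~Lewis. Generic nondegeneracy in convex optimization. \emph{Proc. Amer. Math. Soc.} 139:2519--2527, 2011.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{CFM} L.~A.~Caffarelli, M.~Feldman and R.~J.~McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{J. Amer. Math. Soc.} 15:1--26, 2002.

\bibitem{CDPS} G.~Carlier, V.~Duval, G.~Peyr\'e and B.~Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49:1385--1418, 2017.

\bibitem{EN} S.~Eckstein and M.~Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.} 49:1223--1240, 2024.

\end{thebibliography}

\end{document}
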